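\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\title{Sharp Convergence Thresholds for Windowed Anderson Acceleration with Arbitrary Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this work, we ask how far the contraction hypothesis for windowed Anderson acceleration can be relaxed by modifying its least-squares problem. We apply the undamped update of depth $m$ to the preconditioned Richardson iteration, with $H=I-AP$, and allow arbitrary real coefficients at every step. For four classes of systems we find the exact value of $\|H\|$ at which convergence can no longer be guaranteed. It is $m+1$ when $AP$ is symmetric, and also when $AP$ is skew-symmetric plus a positive shift. It is asymptotic to $2(m+1)/(3\sqrt3)$ when $AP$ is positive real, and to $2.2767\ldots(m+1)^2$ when $AP$ is symmetric positive definite. For $m=1$ the four values are $2$, $2$, $1.156\ldots$ and $8$. Below the threshold, a precomputed periodic sequence of coefficients converges linearly and tolerates small relative perturbations. Above it, there are systems on which the residual grows exponentially for every choice of coefficients, over a number of steps proportional to the dimension. With adversarial perturbations of relative size $\varepsilon$, every choice diverges on one system of dimension $O(\log(2/\varepsilon))$. In the three definite classes, nonlinear GMRES of any depth converges on these same systems at a rate independent of the dimension.
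\end{abstract}

\section{Introduction}

Anderson acceleration (AA) \cite{Anderson} and nonlinear GMRES (NGMRES) \cite{WO} speed up a fixed-point iteration by recombining recent iterates. Each consists of an update formula and a least-squares problem that selects its coefficients. New variants are often obtained by keeping the formula and changing the least-squares problem \cite{He,AHHL}. In this work, we are interested in the limits of this approach for windowed AA.

Let $A,P\in\mathbb{R}^{n\times n}$ be invertible. We solve $Ax=b$ by accelerating the preconditioned Richardson iteration
\begin{equation}\label{eq:q}
 q(x)=x+P(b-Ax).
\end{equation}
As in \cite{He}, we write $\bar r=Ax-b$ for the {\bf classical residual} and $r=P\bar r$ for the {\bf preconditioned residual}. One step of \eqref{eq:q} multiplies them by $H=I-AP$ and $B=I-PA$, respectively. By an {\bf AA-type method of depth $m$} we mean any iteration
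\begin{equation}\label{eq:AA}
 x_{k+1}=q(x_k)+\sum_{i=1}^{m_k}\alpha_i^{(k)}\big(q(x_k)-q(x_{k-i})\big),\qquad m_k=\min\{k,m\},
\end{equation}
with real coefficients. They may depend in any way on $k$, on all earlier iterates, and on $A$, $P$ and $b$.

He \cite{He} introduced two AA-type methods, AAg($m$) and AAr($m$), which minimize $\|\bar r_{k+1}\|$ and $\|r_{k+1}\|$. They converge if $\|H\|<1$ and $\|B\|<1$, respectively \cite[Theorems 3.1 and 3.2]{He}, in line with the result of Toth and Kelley \cite{TK} for standard AA. Windowed NGMRES needs no bound on $\|H\|$. If $AP$ is symmetric or shifted skew-symmetric, it reproduces preconditioned GMRES as long as the latter does not stagnate \cite[Theorem 2.4]{He}. It is natural to ask whether a better least-squares problem would free \eqref{eq:AA} from the norm condition as well and, if not, which constant can replace $1$. We obtain the following answers.
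\begin{itemize}
 \item For each of four classes of matrices $AP$ (positive real, symmetric, skew-symmetric plus a positive shift, symmetric positive definite) we give an explicit number $L_m^*$. For every $L>L_m^*$, the class contains systems with $\|H\|\le L$ on which the residuals of all AA-type methods of depth $m$ grow exponentially, for about $n/2$ steps (Theorem \ref{thm:growth}).
 \item In exact arithmetic some limit on the number of steps is necessary, since suitable coefficients solve any given system in finitely many steps. We remove the limit when an adversary may perturb each residual by an arbitrarily small relative amount (Theorem \ref{thm:diverge}).
 \item The numbers $L_m^*$ are sharp. If $\|H\|<L_m^*$, a precomputed periodic sequence of coefficients converges linearly, also under sufficiently small perturbations (Theorem \ref{thm:converge}). We do not claim that AA, AAg or AAr converges in this whole range.
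\end{itemize}

Much of the recent theory of windowed AA concerns the coefficients produced by a given least-squares problem; see \cite{LZ,QLD}. In particular, Lerman and Zhang \cite{LZ} determine when standard AA($m$) improves on the factor $\|B\|$ for an affine contraction. Three lines of work are closer to ours. First, De Sterck, He and Krzysik \cite[Proposition 2.3]{DHK} found that the residual polynomial of AA($m$) gains a zero at the origin every $m+1$ steps. This is our starting point. Their comparison with GMRES \cite[Proposition 2.4]{DHK} is valid for all coefficients, but it cannot detect growth. Second, \eqref{eq:AA} with \emph{constant} coefficients has been studied as stationary AA \cite{DH} and as delayed feedback control. For real spectra to the left of $1$, Dmitrishin and Khamitova \cite{DK} obtained the stability limit $\cot^2(\pi/(2m+4))$. Our limit for arbitrary coefficients is $8$ instead of $3$ for $m=1$, and it is larger by a factor tending to about $5.6$. Third, polynomials with a zero of proportional order are the incomplete polynomials of Lorentz \cite{Lorentz}. The extremal function of an interval in Lemma \ref{lem:interval} comes from that theory \cite{KL,SV,ST}, and the polynomial statement behind our symmetric case is essentially Lorentz's theorem together with its sharpness. The comparison of two harmonic measures that we use for positive real matrices follows an idea of Pritsker and Varga \cite{PV}. We are not aware of earlier work that gives these thresholds for \eqref{eq:AA} or the divergence theorem.

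Section \ref{sec:poly} describes the residual polynomials of AA-type methods and gives criteria for their growth and decay. Section \ref{sec:main} states and proves the thresholds. Section \ref{sec:ex} contains two explicit examples, and section \ref{sec:con} concludes.

\section{AA-type methods on preconditioned Richardson iteration}\label{sec:poly}

Throughout, $m\ge1$ and $N=m+1$. We use $\|\cdot\|$ for the 2-norm and $\|p\|_E$ for the maximum of $|p|$ on a compact set $E\subset\mathbb{C}$.

\subsection{Residual polynomials}

From \eqref{eq:q} and \eqref{eq:AA} we get $\bar r_k=p_k(H)\bar r_0$ and $r_k=p_k(B)r_0$, where
\begin{equation}\label{eq:rec}
 p_0=1,\qquad p_{k+1}(z)=z\Big(p_k(z)+\sum_{i=1}^{m_k}\alpha_i^{(k)}\big(p_k(z)-p_{k-i}(z)\big)\Big).
\end{equation}
Thus $p_{k+1}$ is $z$ times an arbitrary affine combination of $p_{k-m_k},\dots,p_k$. Define
\begin{equation*}
 \mathcal{P}_k=\big\{p\in\mathbb{R}[z]:\ \deg p\le k,\ \ p(1)=1,\ \ z^{\lceil k/N\rceil}\text{ divides }p\big\}.
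\end{equation*}
The first part of the next lemma is \cite[Proposition 2.3]{DHK}.

\begin{lemma}\label{lem:reach}
For every choice of coefficients, $p_k\in\mathcal{P}_k$. Conversely, if $2N$ divides $k$, then every $p\in\mathcal{P}_k$ equals $p_k$ for some real coefficients.
\end{lemma}
\begin{proof}
The first part follows by induction, since $1+\lceil (k-m_k)/N\rceil\ge\lceil (k+1)/N\rceil$.

Let $p\in\mathcal{P}_{2Nj}$. Then $p$ is $z^{2j}$ times a product of $mj$ real factors of degree at most two, each equal to $1$ at $z=1$. Hence $p$ is a product of $j$ elements of $\mathcal{P}_{2N}$. A method may restart by giving zero weight to older iterates, and restarting multiplies residual polynomials. It therefore suffices to realize $p=z^2u$, with $\deg u\le 2m$, in $2N$ steps. All factors of $u$ below are real and equal to $1$ at $z=1$.

If $m$ is even, write $u=u_1u_2$ with both degrees at most $m$. After $m$ Richardson steps the window holds $1,z,\dots,z^m$, so the next step can produce $zu_1$. Restart and do the same for $u_2$.

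If $m$ is odd, write $u=u_1u_2u_3$ with $\deg u_1,\deg u_3\le m-1$ and $\deg u_2\le2$. Choose $c\notin\{0,1\}$ such that $a=1-u_2(0)/(1-c)$ is nonzero. Choose $d$ such that $acd$ is the coefficient of $z^2$ in $u_2$. Comparing this coefficient and the values at $0$ and $1$ gives
\begin{equation*}
 u_2=cz(adz+1-ad)+(1-c)(az+1-a).
\end{equation*}
Take $p_i=z^i$ for $i<m$, then $p_m=zu_1$, and then
\begin{align*}
 p_{m+1}&=z\big(ap_m+(1-a)u_1\big)=zu_1\,(az+1-a),\\
 p_{m+2}&=z\big(dp_{m+1}+(1-d)p_m\big)=z^2u_1\,(adz+1-ad).
\end{align*}
These steps are allowed because $u_1$ is an affine combination of $p_0,\dots,p_{m-1}$. Put $v=cp_{m+2}+(1-c)p_{m+1}=zu_1u_2$, and take $p_{m+2+i}=z^iv$ for $1\le i\le m-1$. The affine hull of the window $p_{m+1},\dots,p_{2m+1}$ now contains $v,zv,\dots,z^{m-1}v$. So we may take $p_{2m+2}=zu_3v=z^2u$.
\end{proof}

\subsection{Growth and decay}

For $0<\theta<1$, we call
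\begin{equation}\label{eq:pot}
 h(z)=\theta\log|z|+\int\log|z-x|\,d\nu(x)+\text{const}
\end{equation}
a {\bf $\theta$-potential} if $\nu$ is a real signed measure with compact support and total mass $1-\theta$ that is invariant under complex conjugation. We call $h$ {\bf admissible} if $\nu\ge0$. The following two lemmas adapt standard arguments of weighted approximation \cite{ST} to $\mathcal{P}_k$.

\begin{lemma}\label{lem:lower}
Let $E\subset\mathbb{C}\setminus\{0\}$ be compact. Let $h$ be a $(1/N)$-potential whose measure is supported in $E$. Assume that $h$ is continuous on $\mathbb{C}\setminus\{0\}$ and vanishes on $E$. Then every $p\in\mathcal{P}_k$ satisfies
\begin{equation}\label{eq:BW}
 \log|p(z)|\le\log\|p\|_E+kh(z),\qquad z\ne0.
\end{equation}
In particular, $\|p\|_E\ge e^{-kh(1)}$.
\end{lemma}
\begin{proof}
The function $\log|p|-kh$ is subharmonic outside $E\cup\{0\}$. It is bounded above near $0$, where $p$ vanishes to order at least $k/N$, and near $\infty$, since $\deg p\le k$. Both singularities are therefore removable. The maximum principle in each component of the complement of $E$ gives \eqref{eq:BW}.
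\end{proof}

\begin{lemma}\label{lem:upper}
Let $\Sigma\subset\mathbb{C}$ be compact, and let $f$ be a real polynomial with $f(1)=1$ and $\|f\|_\Sigma<1$. Assume that for some $\theta\in(1/N,1)$ there is an admissible $\theta$-potential $h$ with $h(1)$ finite and $h\le h(1)$ on $\Sigma$. Then there are multiples $T$ of $2N$ and polynomials $p\in\mathcal{P}_T$ with $\|p\|_\Sigma$ arbitrarily small.
\end{lemma}
\begin{proof}
Note that $1\notin\Sigma$. Let $D$ be the open disc about $1$ of radius $\operatorname{dist}(1,\Sigma)/2$, and let $\nu'$ be the restriction of $\nu$ to $\mathbb{C}\setminus D$. Since $|z-x|\ge|1-x|$ for $z\in\Sigma$ and $x\in D$,
\begin{equation}\label{eq:trim}
 \theta\log|z|+\int\log\Big|\frac{z-x}{1-x}\Big|\,d\nu'(x)\le h(z)-h(1)\le0,\qquad z\in\Sigma.
\end{equation}
For each $k$, choose a conjugation-invariant list of at most $(1-\theta)k$ points $x_{k,i}$ in the support of $\nu'$, such that their counting measures, divided by $k$, converge weakly to $\nu'$. To do so, approximate $\nu'$ by finitely supported measures and round the weights down. Define the real polynomials
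\begin{equation*}
 u_k(z)=z^{\lfloor\theta k\rfloor}\prod_i\frac{z-x_{k,i}}{1-x_{k,i}}.
\end{equation*}
We claim that $\limsup_k k^{-1}\log\|u_k\|_\Sigma\le0$. Pass to a subsequence that attains the upper limit and along which maximum points $z_k$ of $|u_k|$ converge to some $z\in\Sigma$. Bound $\log|z_k-x|$ by the continuous function $\max\{\log|z_k-x|,-M\}$, let $k\to\infty$, and then let $M\to\infty$. The upper limit is then at most the left side of \eqref{eq:trim}, which proves the claim.

Choose $c>0$ with $1+c\deg f<N\theta$. Put $p=u_kf^{\lfloor ck\rfloor}$, and let $T$ be the least multiple of $2N$ with $T\ge(1+c\deg f)k$. For large $k$ we have $T/N\le\lfloor\theta k\rfloor$, so $p\in\mathcal{P}_T$. By the claim, $\|p\|_\Sigma\to0$ as $k\to\infty$.
\end{proof}

We build potentials from the following classical facts \cite{Ransford,ST}. Let $E$ be a segment or a Jordan curve, symmetric about the real axis, with $0\notin E$. Let $G_\infty$ and $G_0$ be the Green functions of the complement of $E$ with poles at $\infty$ and $0$, each extended by zero outside the component containing its pole. Let $\omega_\infty$ and $\omega_0$ be the harmonic measures on $E$ seen from these points. The Green functions are continuous away from their poles, and, up to additive constants,
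\begin{equation*}
 G_\infty(z)=\int\log|z-x|\,d\omega_\infty(x),\qquad G_0(z)=-\log|z|+\int\log|z-x|\,d\omega_0(x).
\end{equation*}
Consequently
\begin{equation}\label{eq:green}
 h=G_\infty-\theta G_0
\end{equation}
is a $\theta$-potential that vanishes on $E$, and its measure is $\nu=\omega_\infty-\theta\omega_0$.

\begin{lemma}\label{lem:interval}
Let $0<\theta\le\eta<1$ and $\Lambda>0$. Let $\varphi$ be the function \eqref{eq:green} for $E=[\eta^2\Lambda,\Lambda]$. Then
\begin{equation}\label{eq:phi}
 \varphi(w)=\log\Big|\frac{t+1}{t-1}\Big|-\theta\log\Big|\frac{t+\eta}{t-\eta}\Big|,\qquad t=\sqrt{\frac{w-\eta^2\Lambda}{w-\Lambda}},\quad \re t>0,
\end{equation}
for $w\notin E$, and $\varphi$ is admissible, with $d\nu=(1-\theta\eta\Lambda/x)\,d\omega_\infty$. The function $\psi(w)=\varphi(w)-\theta\log|w|$ extends continuously to $\mathbb{C}$ and decreases on $(-\infty,\eta^2\Lambda]$. If $\eta=\theta$, then $\varphi<0$ on $[0,\theta^2\Lambda)$.
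\end{lemma}
\begin{proof}
The map $w\mapsto t$ takes the complement of $E$ conformally onto the right half-plane, with $\infty\mapsto1$ and $0\mapsto\eta$. This gives \eqref{eq:phi}. The measure $\omega_\infty$ is the arcsine law of $E$, and $\omega_0$ is the image under $x\mapsto1/x$ of the arcsine law of $1/E$. A change of variables gives $d\omega_0=(\eta\Lambda/x)\,d\omega_\infty$. On $E$ we have $\theta\eta\Lambda/x\le\theta/\eta\le1$, so $\nu\ge0$. The statements about $\psi=\int\log|w-x|\,d\nu+\text{const}$ follow. Finally, let $\eta=\theta$ and $0<w<\theta^2\Lambda$. Then $0<t<\theta$, and $\varphi(w)=2\artanh t-2\theta\artanh(t/\theta)$ is negative by strict convexity of $\artanh$ on $[0,1)$. Also $\varphi(0)=-\infty$.
\end{proof}

\section{Limits of Modified Least-Squares Problems}\label{sec:main}

We consider four classes of systems. In each, a {\bf margin} $\delta>0$ keeps $AP$ away from singularity, and a set $\Sigma=\Sigma(L,\delta)$ contains the spectrum of $H$ when $\|H\|\le L$.
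\begin{itemize}
 \item[(PR)] The symmetric part of $AP$ has eigenvalues at least $\delta$. Here $\Sigma=\{z:|z|\le L,\ \re z\le1-\delta\}$.
 \item[(SY)] $AP$ is symmetric, with eigenvalues of modulus at least $\delta$. Here $\Sigma=\{z\in[-L,L]:|z-1|\ge\delta\}$.
 \item[(SK)] $AP=\delta I+S$ with $S^T=-S$. Here $\Sigma=\{z:|z|\le L,\ \re z=1-\delta\}$.
 \item[(PD)] $AP$ is symmetric, with eigenvalues at least $\delta$. Here $\Sigma=[-L,1-\delta]$.
\end{itemize}
Every system with $\|H\|<1$ belongs to (PR) for some $\delta$. Conversely, any real normal matrix $H$ with spectrum in $\Sigma$ defines a system of the corresponding class, through $P=I$ and $A=I-H$.

For $0<\gamma<\pi/2$, put
\begin{equation}\label{eq:Phi}
 a_0=\frac{\pi\gamma}{2(\pi-\gamma)},\qquad a_\infty=\frac{\pi\gamma}{2(\pi+\gamma)},\qquad \Phi(\gamma)=\frac{a_0\tan a_0}{a_\infty\tan a_\infty}.
\end{equation}
Then $0<a_\infty<a_0<\pi/2$. Differentiation gives $(\log\Phi)'=2\gamma^{-2}(\chi(a_0)-\chi(a_\infty))$, where $\chi(a)=a+2a^2/\sin2a$ is increasing. Thus $\Phi$ increases strictly from $1$ to $\infty$. Let $\gamma_m$ and $y_m>0$ be the unique solutions of
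\begin{equation*}
 \Phi(\gamma_m)=N,\qquad N\tanh(y_m)\tanh(Ny_m)=1,
\end{equation*}
and define
\begin{equation}\label{eq:Lstar}
 L_m^*=\begin{cases}
 1/\cos\gamma_m&\text{for (PR)},\\
 m+1&\text{for (SY) and (SK)},\\
 \cosh^2(Ny_m)/\sinh^2(y_m)&\text{for (PD)}.
 \end{cases}
\end{equation}

\begin{theorem}\label{thm:growth}
Fix one of the four classes, $m\ge1$ and $L>L_m^*$. There are $\delta>0$ and $\rho>1$ with the following property. For every $T\ge1$, the class contains a system of dimension $2(T+1)$ with margin $\delta$, $P=I$ and $\|H\|\le L$, and an initial guess $x_0\ne A^{-1}b$, such that every AA-type method of depth $m$ satisfies
\begin{equation*}
 \|\bar r_k\|\ge\frac{\rho^k}{T+1}\,\|\bar r_0\|,\qquad 0\le k\le T.
\end{equation*}
\end{theorem}

The restriction on $k$ cannot simply be dropped. Since $1$ is not an eigenvalue of $H$, the set $\mathcal{P}_{2Nn}$ contains a multiple of the characteristic polynomial of $H$, and Lemma \ref{lem:reach} realizes it. The next theorem shows that this way out requires exact data. Let $\tilde r_k$ be the residual of the $k$th iterate as computed by \eqref{eq:AA}. In an {\bf $\varepsilon$-perturbed run}, that iterate is replaced, before the method continues, by one whose residual is
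\begin{equation*}
 \bar r_k=\tilde r_k+e_k,\qquad\|e_k\|\le\varepsilon\|\tilde r_k\|.
\end{equation*}

\begin{theorem}\label{thm:diverge}
Fix one of the four classes, $m\ge1$ and $L>L_m^*$. There are $\delta>0$, $\rho>1$ and $C$ with the following property. For every $\varepsilon\in(0,1]$, the class contains a system of dimension at most $C\log(2/\varepsilon)$ with margin $\delta$, $P=I$ and $\|H\|\le L$, on which every AA-type method of depth $m$, from every $x_0\ne A^{-1}b$, has an $\varepsilon$-perturbed run with
\begin{equation*}
 \liminf_{k\to\infty}\|\bar r_k\|^{1/k}\ge\sqrt\rho>1.
\end{equation*}
The perturbation $e_k$ depends only on $\tilde r_k$ and the earlier residuals.
\end{theorem}

\begin{theorem}\label{thm:converge}
Fix one of the four classes, $m\ge1$, $1<L<L_m^*$ and $\delta>0$. There are a periodic sequence of coefficients in \eqref{eq:AA} and constants $C,\varepsilon>0$ and $\sigma<1$, depending only on these data, such that
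\begin{equation*}
 \|\bar r_k\|\le C\sigma^k\|\bar r_0\|,\qquad k\ge0,
\end{equation*}
for every $\varepsilon$-perturbed run on every system of the class with margin $\delta$ and $\|H\|\le L$. Moreover, for each of (PR), (SY) and (PD), one sequence of coefficients depending only on $m$ converges in exact arithmetic on all systems of the class with $\|H\|<L_m^*$, whatever their margin and initial guess.
\end{theorem}

Since $r_k=p_k(B)r_0$, the three theorems also hold with $PA$, $B$ and $r_k$ in place of $AP$, $H$ and $\bar r_k$.

The idea of the proofs is the following. The zeros of a good residual polynomial must be spread over $\Sigma$, whereas \eqref{eq:AA} places a fraction $1/N$ of them at the origin. These zeros make the polynomial exponentially small, compared with its maximum on $\Sigma$, in a region around the origin whose size grows with $L$. The threshold is crossed when this region reaches the normalization point $z=1$. The next lemma makes this precise.

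\begin{lemma}\label{lem:dich}
Fix one of the four classes and $m\ge1$.
\begin{enumerate}
 \item[(a)] If $L>L_m^*$, there are $\delta>0$, $\rho>1$ and an infinite compact set $E\subset\Sigma\setminus\{0\}$ such that $\|p\|_E\ge\rho^k$ for all $k$ and all $p\in\mathcal{P}_k$.
 \item[(b)] If $1<L<L_m^*$, $\delta>0$ and $\Sigma$ is nonempty, there are a multiple $T$ of $2N$ and $p\in\mathcal{P}_T$ with $\|p\|_\Sigma\le1/5$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) we use Lemma \ref{lem:lower}. In the first three cases below it suffices to show $h(1)<0$ and take $\rho=e^{-h(1)}$.

For (b) we use Lemma \ref{lem:upper}. For (SY), take $f=1-(1-z)^2/(1+L)^2$. For the other classes, take $f=1-\delta(1-z)/(1+L)^2$, which satisfies $|f|^2\le1-\delta^2/(1+L)^2$ on $\Sigma$. It remains to find an admissible $\theta$-potential with $\theta>1/N$ and $h\le h(1)$ on $\Sigma$.

The functions $\varphi$ and $\psi$ are those of Lemma \ref{lem:interval}.

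\medskip\noindent{\bf Class (PD).}
Take $\eta=\theta$, $\Lambda=L$ and $h(z)=\varphi(-z)$. This admissible potential vanishes on its support $E=[-L,-\theta^2L]$, is nonpositive on $[-L,0]$, and increases on $(0,\infty)$. By \eqref{eq:phi},
\begin{equation}\label{eq:h1}
 h(1)=2\artanh t-2\theta\artanh\frac{\theta}{t},\qquad t=\sqrt{\frac{1+\theta^2L}{1+L}}\in(\theta,1).
\end{equation}
This is strictly increasing in $t$, hence strictly decreasing in $L$. Let $\theta=1/N$ and $t=\tanh y$. Then $h(1)=0$ exactly when $\tanh(Ny)=\theta/t$, that is, when $y=y_m$. In that case
\begin{equation*}
 L=\frac{1-t^2}{t^2-\theta^2}=\frac{1-\tanh^2y_m}{\tanh^2y_m\,(1-\tanh^2(Ny_m))}=L_m^*.
\end{equation*}
For $L>L_m^*$ we have $h(1)<0$, which gives (a) with $\delta=1$. For $L<L_m^*$ we have $h(1)>0$, and this persists for $\theta$ slightly larger than $1/N$. Then $h\le h(1)$ on $[-L,1]$, which gives (b).

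\medskip\noindent{\bf Class (SY).}
Take $\eta=\theta$, $\Lambda=L^2$ and $h(z)=\varphi(z^2)/2$. Factoring $z^2-x$ shows that $h$ is an admissible $\theta$-potential with support $E=\{z\in\mathbb{R}:\theta L\le|z|\le L\}$. It vanishes on $E$ and is negative on $(-\theta L,\theta L)$. If $L>N$, take $\theta=1/N$. Then $h(1)<0$, which gives (a) with $\delta=L/N-1$. If $L<N$, take $\theta=1/L$. Then $h\le0=h(1)$ on $[-L,L]$, which gives (b).

\medskip\noindent{\bf Class (SK).}
Put $c=1-\delta$ and $\Lambda=L^2$. For $\theta\le\eta<1$ with $\eta L\ge|c|$, define
\begin{equation*}
 h(z)=\theta\log|z|+\tfrac12\psi\big(z(2c-z)\big).
\end{equation*}
For $x\in[\eta^2L^2,L^2]$, the roots of $z(2c-z)=x$ are $c\pm i\sqrt{x-c^2}$. Hence $h$ is an admissible $\theta$-potential with support $E=\{z:\re z=c,\ \eta L\le|z|\le L\}$. On the line $\re z=c$ we have $z(2c-z)=|z|^2$, so $h(z)=\varphi(|z|^2)/2$. In particular, $h$ vanishes on $E$. Also,
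\begin{equation*}
 h(1)=\tfrac12\psi(2c-1).
\end{equation*}

Let $L>N$, and take $\theta=\eta=1/N$ and $0<c<1$. Since $1<\theta^2\Lambda$, we have $\psi(1)=\varphi(1)<0$. By continuity, $h(1)<0$ for small $\delta$, which gives (a).

Let $L<N$. As $\Sigma$ is nonempty, $|c|\le L$. Increasing $L$ slightly, we may assume $|c|<L$. Take $\theta=1/L$ and $\eta=\max\{1,|c|\}/L$. Then $h\le0$ on $\Sigma$, because either $\eta=\theta$ or $E=\Sigma$. We must show $h(1)\ge0$. If $|c|\le1$, then $\eta^2\Lambda=1$ and $\psi(2c-1)\ge\psi(1)=0$. Otherwise $c<-1$. In this case the measure of Lemma \ref{lem:interval} lives on $[c^2,L^2]$ and satisfies $d\nu=(1-|c|/x)\,d\omega_\infty\ge(1-1/|c|)\,d\omega_\infty$. Therefore
\begin{align*}
 \psi(0)-\psi(c^2)&=\int\log\frac{x}{x-c^2}\,d\nu(x)\ge\Big(1-\frac1{|c|}\Big)G_\infty(0)\\
 &=\Big(1-\frac1{|c|}\Big)\,2\artanh\eta\ge2\theta(|c|-1)\ge2\theta\log|c|.
\end{align*}
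Since $\psi(c^2)=-2\theta\log|c|$, we obtain $\psi(2c-1)\ge\psi(0)\ge0$. This gives (b).

\medskip\noindent{\bf Class (PR).}
Write $L=1/\cos\gamma$ and $\Omega=\{z:|z|<L,\ \re z<1\}$. The boundary of $\Omega$ consists of a chord and a circular arc, which meet at $1\pm i\tan\gamma$. Let $h$ be the function \eqref{eq:green} for the curve $\partial\Omega$. Then $h\le0=h(1)$ on $\overline\Omega\supset\Sigma$. We first compare $\omega_0$ with $\omega_\infty$.

The M\"obius map
\begin{equation*}
 \zeta=\frac{\tan\gamma+i(1-z)}{\tan\gamma-i(1-z)}
\end{equation*}
sends the chord to the ray $\arg\zeta=0$ and the arc to the ray $\arg\zeta=\pi-\gamma$. It sends $1$, $0$ and $\infty$ to $1$, $e^{i(\pi-2\gamma)}$ and $e^{i\pi}$. In the coordinate $\gamma^{-1}\log\zeta$, the interior and exterior of $\Omega$ thus become strips of widths $\pi/(2a_0)$ and $\pi/(2a_\infty)$. Let $y=\gamma^{-1}\log|\zeta|$ be the coordinate along the strips. Each pole lies at $y=0$, at distance $1$ from the edge that represents the arc. The Poisson kernel of a strip of width $\pi/(2a)$ for such a pole is
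\begin{equation*}
 \frac a\pi\,\frac{\sin2a}{\cosh(2ay)\mp\cos2a},
\end{equation*}
with the minus sign on that edge and the plus sign on the other. Hence the densities of $\omega_0$ and $\omega_\infty$ with respect to $dy$ are
\begin{equation*}
 \frac1\pi\,\frac{a\cot a}{1+\sinh^2(ay)/\sin^2a}\ \text{ on the arc},\qquad
 \frac1\pi\,\frac{a\tan a}{1+\sinh^2(ay)/\cos^2a}\ \text{ on the chord},
\end{equation*}
with $a=a_0$ and $a=a_\infty$, respectively. Both denominators are nondecreasing in $a\in(0,\pi/2)$, and $a\cot a$ is decreasing. It follows that $d\omega_0/d\omega_\infty\le1$ on the arc and $d\omega_0/d\omega_\infty\le\Phi(\gamma)$ on the chord. The second bound is an equality at $y=0$, which is the point $z=1$.

If $L<L_m^*$, then $1<\Phi(\gamma)<N$. With $\theta=1/\Phi(\gamma)$, the potential $h$ is admissible, which gives (b).

If $L>L_m^*$, then $\Phi(\gamma)>N$. With $\theta=1/N$, the measure $\nu=\omega_\infty-\theta\omega_0$ has negative density on the part of $\partial\Omega$ inside some circle $\Gamma=\{z:|z-1|=s\}$ with $s<1$. The mean of $\log|z-x|$ over $z\in\Gamma$ is $\log\max\{s,|1-x|\}$. By \eqref{eq:pot}, the mean of $h$ over $\Gamma$ is therefore
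\begin{equation*}
 h(1)+\int_{|x-1|<s}\log\frac{s}{|1-x|}\,d\nu(x)<0.
\end{equation*}
By continuity, there is $\lambda\in(0,1)$ such that the mean of $h(z/\lambda)$ over $\Gamma$ equals $-\log\rho$ for some $\rho>1$. The curve $E=\lambda\,\partial\Omega$ lies in $\Sigma$ for $\delta=1-\lambda$, and Lemma \ref{lem:lower} applies to $E$ and $h(z/\lambda)$. Averaging \eqref{eq:BW} over $\Gamma$ and using the subharmonicity of $\log|p|$, we get
\begin{equation*}
 0=\log|p(1)|\le\log\|p\|_E-k\log\rho,
\end{equation*}
which gives (a).
\end{proof}

We now prove the three theorems in turn.

\begin{proof}[Proof of Theorem \ref{thm:growth}]
Take $\delta$, $\rho$ and $E$ from Lemma \ref{lem:dich}(a). Let $z_0,\dots,z_T\in E$ be Fekete points, that is, points that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ on $E$, so
\begin{equation}\label{eq:fekete}
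 \sum_{i=0}^T|p(z_i)|\ge\|p\|_E\ge\rho^k,\qquad p\in\mathcal{P}_k,\quad k\le T.
\end{equation}
Identify $\mathbb{R}^{2(T+1)}$ with $\mathbb{C}^{T+1}$, and let $H$ multiply the $i$th component by $z_i$. This is a real normal matrix with eigenvalues $z_i,\bar z_i\in\Sigma$, so it defines a system of the class. Choose $x_0$ with $\bar r_0=(1,\dots,1)\in\mathbb{C}^{T+1}$. Lemma \ref{lem:reach}, the Cauchy--Schwarz inequality and \eqref{eq:fekete} give
\begin{equation*}
 \|\bar r_k\|^2=\sum_{i=0}^T|p_k(z_i)|^2\ge\frac{\rho^{2k}}{T+1}=\frac{\rho^{2k}}{(T+1)^2}\|\bar r_0\|^2.\qedhere
\end{equation*}
\end{proof}

In the next proof, the perturbations are chosen orthogonal to the recent history. Knyazev and Lashuk \cite{KLa} used a related device to slow down flexible conjugate gradients. Here we perturb $N$ consecutive residuals, so that the method cannot discard the perturbed ones, and then wait for the growth to outweigh the small factor $\varepsilon$.

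\begin{proof}[Proof of Theorem \ref{thm:diverge}]
Keep $\delta$, $\rho$ and $E$ as above. For $T\ge N$, put
\begin{equation*}
 \kappa=\frac{\varepsilon}{2\sqrt{T+1}},\qquad c=\frac{1}{(T+1)(1+1/\kappa)^N}.
\end{equation*}
Let $T\ge N$ be the least integer with $c\rho^{T-m}\ge\rho^{T/2}$. Then $T=O(\log(2/\varepsilon))$, with a constant depending on $m$ and $\rho$. Take $z_0,\dots,z_T$ as in \eqref{eq:fekete}. Our vectors now have $T+1$ blocks, each in $\mathbb{C}^{2N}$, and $H$ multiplies the $i$th block by $z_i$. The real dimension is $4N(T+1)$, and $H$ is invertible because $0\notin E$. We write $v^{(i)}$ for the $i$th block of $v$.

\medskip\noindent{\bf The perturbations.}
Let $t_j=N+jT$ for $j\ge0$. The $j$th \emph{burst} is the set of indices $t_j-m,\dots,t_j$. Outside the bursts, set $e_k=0$. For $k$ in the $j$th burst and each $i$, choose a unit vector $f_k^{(i)}\in\mathbb{C}^{2N}$ that is orthogonal, in the Hermitian inner product, to
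\begin{equation*}
 \bar r_l^{(i)},\qquad\max\{0,t_j-2N+1\}\le l<k.
\end{equation*}
This is possible because there are at most $2N-1$ such vectors. Set
\begin{equation*}
 e_k^{(i)}=\frac{\varepsilon\|\tilde r_k\|}{\sqrt{T+1}}\,f_k^{(i)},
\end{equation*}
so that $\|e_k\|=\varepsilon\|\tilde r_k\|$. The block $\tilde r_k^{(i)}$ is a combination of the vectors listed above, so it is orthogonal to $f_k^{(i)}$. Since $\|\bar r_k\|\le2\|\tilde r_k\|$, we have
\begin{equation}\label{eq:seed}
 |\langle\bar r_k^{(i)},f_k^{(i)}\rangle|\ge\kappa\|\bar r_k\|\qquad\text{for every }i.
\end{equation}

Let $\mu_j$ be the smallest residual norm in the $j$th burst. We check that $\mu_0>0$. Suppose that $1\le k\le N$ and that $\bar r_0,\dots,\bar r_{k-1}$ are linearly independent, as is the case for $k=1$. No affine combination of them vanishes, so $\tilde r_k\ne0$. Then $e_k$ is orthogonal to $\bar r_0,\dots,\bar r_{k-1}$ but not to $\bar r_k$, and the independence extends to $\bar r_k$. Thus $\mu_0>0$.

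\medskip\noindent{\bf Growth after a burst.}
We claim that
\begin{equation}\label{eq:claim}
 \|\bar r_{t_j+k}\|\ge c\rho^k\mu_j,\qquad1\le k\le T.
\end{equation}
Write $t=t_j$ and fix the coefficients that the run actually uses. Let $v$ be the residual that these coefficients would produce at step $t+k$ if there were no perturbations after step $t$. By linearity,
\begin{equation*}
 v=\sum_{l=t-m}^t\pi_l(H)\bar r_l
\end{equation*}
for real polynomials $\pi_l$. Their sum $p$ results from $k$ steps of the polynomial recurrence, started from a window of $N$ copies of the constant $1$. Merging these copies gives an instance of \eqref{eq:rec}, so $p\in\mathcal{P}_k$.

If $t+k$ precedes the next burst, then $\bar r_{t+k}=v$. Otherwise, $v^{(i)}$ lies in the span of the $i$th blocks of the $N$ residuals preceding that burst, while $(\bar r_{t+k}-v)^{(i)}$ lies in the span of the vectors $f_l^{(i)}$ of that burst. These spans are orthogonal. In both cases $\|\bar r_{t+k}\|\ge\|v\|$.

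Put $\beta_l=\|\pi_l(H)\|\,\|\bar r_l\|$ for $t-m\le l\le t$. Given $l$, choose $i$ with $|\pi_l(z_i)|=\|\pi_l(H)\|$, and take the inner product of $v^{(i)}$ with $f_l^{(i)}$. The terms with index less than $l$ vanish, so \eqref{eq:seed} gives
\begin{equation*}
 \|v\|\ge\kappa\beta_l-\sum_{l'>l}\beta_{l'}.
\end{equation*}
Hence $S_l=\|v\|+\sum_{l'\ge l}\beta_{l'}$ satisfies $S_l\le(1+1/\kappa)S_{l+1}$, with $S_{t+1}=\|v\|$. Using \eqref{eq:fekete}, we conclude that
\begin{equation*}
 (1+1/\kappa)^N\|v\|\ge\sum_l\beta_l\ge\mu_j\|p(H)\|\ge\frac{\mu_j\rho^k}{T+1}.
\end{equation*}
This proves \eqref{eq:claim}.

The next burst corresponds to $T-m\le k\le T$ in \eqref{eq:claim}. By the choice of $T$, we get $\mu_{j+1}\ge\rho^{T/2}\mu_j$. Applying \eqref{eq:claim} once more gives $\|\bar r_k\|\ge c\mu_0\rho^{(k-N)/2}$ for all $k>N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converge}]
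If $\Sigma$ is empty, there are no such systems. Otherwise take $T$ and $p$ from Lemma \ref{lem:dich}(b). For (SY), (SK) and (PD), the matrix $H$ is normal, so $\|p(H)\|\le\|p\|_\Sigma$. For (PR), the numerical range $W(H)$ lies in $\Sigma$. The theorem of Crouzeix and Palencia \cite{CP} states that $\|p(H)\|\le(1+\sqrt2)\|p\|_{W(H)}$ for every square matrix $H$ and every polynomial $p$. In all four cases $\|p(H)\|\le1/2$.

By Lemma \ref{lem:reach}, a cycle of $T$ steps realizes $p$. Repeat this cycle, restarting each time. A cycle involves finitely many fixed coefficients, and $\|H\|\le L$. Hence, for $\varepsilon\le1$, all residual norms in a cycle are at most $C_1$ times the first, and the perturbations change the last residual by at most $C_2\varepsilon$ times the first norm. Here $C_1$ and $C_2$ depend only on the coefficients and on $L$. If $C_2\varepsilon\le1/4$, each cycle multiplies the residual norm by at most $3/4$. This proves the first statement.

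For the second, choose $L_j\uparrow L_m^*$ and $\delta_j\downarrow0$, and take the corresponding cycles. Let $M_j$ bound the amplification of the residual within the $j$th cycle, over all $\|H\|\le L_m^*$. In stage $j$, repeat the $j$th cycle $n_j\ge1$ times, where $2^{n_j}\ge M_{j+1}$. A given system in (PR), (SY) or (PD) with $\|H\|<L_m^*$ has margin $\delta_j$ and $\|H\|\le L_j$ for all large $j$. For these $j$, the residual norm $R_j$ at the start of stage $j$ satisfies $R_{j+1}\le2^{-n_j}R_j$. Every residual norm in stage $j+1$ is then at most $M_{j+1}R_{j+1}\le R_j$, which tends to zero.
\end{proof}

Table \ref{tab:L} collects the thresholds. Its last column follows from \eqref{eq:Phi} and \eqref{eq:Lstar}. Indeed, $\Phi(\gamma)\cos\gamma\to3\sqrt3/2$ as $\gamma\to\pi/2$. Also, $Ny_m$ tends to the positive root $s_0=1.1996\ldots$ of $s\tanh s=1$, and $\cosh^2(s_0)/s_0^2=2.2767\ldots$.

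\begin{table}[H]
\footnotesize
\centering
\caption{The threshold $L_m^*$ for $\|H\|$. Noninteger entries are rounded. The last row shows, for comparison, the limit for constant coefficients from \cite{DK}.}\label{tab:L}
\begin{tabular}{l|c|c|c|c|c}
\hline
Class&$m=1$&$m=2$&$m=5$&$m=15$&$m\to\infty$\\
\hline
(PR)&1.16&1.43&2.40&6.04&$0.385\,(m+1)$\\
(SY), (SK)&2&3&6&16&$m+1$\\
(PD)&8&19.4&80.9&582&$2.277\,(m+1)^2$\\
\hline
(PD), constant coefficients&3&5.83&19.2&116&$0.405\,(m+1)^2$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
NGMRES of any depth minimizes the classical residual over a set that contains the line through $x_k$ and $q(x_k)$; see \cite[Theorem 2.2]{He}. In (PR), (SK) and (PD), it therefore satisfies the estimate of Eisenstat, Elman and Schultz \cite{EES},
\begin{equation*}
 \|\bar r_{k+1}\|\le\Big\|\Big(I-\frac{\delta AP}{(1+L)^2}\Big)\bar r_k\Big\|\le\Big(1-\frac{\delta^2}{(1+L)^2}\Big)^{1/2}\|\bar r_k\|.
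\end{equation*}
In these classes it converges on the systems of Theorems \ref{thm:growth} and \ref{thm:diverge} at a rate independent of the dimension, and it still does so under sufficiently small perturbations. The difference between the two methods is thus caused by the update formula. In particular, no least-squares problem can give \eqref{eq:AA} the equivalence with GMRES that \cite[Theorem 2.4]{He} proves for windowed NGMRES.
\end{remark}

\begin{remark}
A fixed damping parameter $\beta>0$ replaces $P$ by $\beta P$, so the thresholds apply to $\|I-\beta AP\|$. They tell how much damping a given depth requires. For $m=1$, $P=\beta I$ and $A$ symmetric positive definite, \eqref{eq:AA} is Nesterov's method with step size $\beta$ and an arbitrary real momentum schedule, and the limit is $\beta\lambda_{\max}(A)=9$. Damping that changes from step to step is not covered by our results.
\end{remark}

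\section{Examples}\label{sec:ex}

We illustrate both sides of the threshold for $m=1$ in the class (PD). Here $\tanh^2y_1=1/3$ and $L_1^*=8$. All numbers below come from the formulas rather than from experiments.

\subsection{Above the threshold}

\begin{example}
Let $A=\operatorname{tridiag}(-1,2,-1)$ be the one-dimensional discrete Laplacian of order $n$. Let $P=3I$ and $x_0=0$, and let $b$ be the first coordinate vector. Then every AA-type method of depth one satisfies
\begin{equation*}
 \|\bar r_k\|\ge\frac{\rho^k}{(k+1)^{3/2}}\quad(k<n),\qquad\rho=\frac{(4-\sqrt5)(2+\sqrt5)}{4+\sqrt5}=1.198\ldots.
\end{equation*}
\end{example}

To see this, write $H=-5I+6J$ with $J=\operatorname{tridiag}(\frac12,0,\frac12)$. Expand $p_k(-5+6x)=\sum_{j=0}^kc_jU_j(x)$ in Chebyshev polynomials of the second kind. For $j<n$, the vector $U_j(J)b$ is the $(j+1)$st coordinate vector, so $\|\bar r_k\|^2=\sum_jc_j^2$. Since $|U_j|\le j+1$ on $[-1,1]$, we get $\|p_k\|_{[-11,1]}\le(k+1)^{3/2}\|\bar r_k\|$. Lemma \ref{lem:lower} and \eqref{eq:h1}, with $\theta=1/2$, $L=11$ and $t=\sqrt5/4$, bound the left side below by $\rho^k$.

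For $n=200$, every choice of coefficients has $\|\bar r_{199}\|>10^{12}\|\bar r_0\|$. NGMRES(1) coincides with GMRES on this system and solves it within $200$ steps.

\subsection{Below the threshold}

\begin{example}
Let $\alpha_1^{(k)}$ run periodically through $0,-\frac45,0,-\frac67$, starting at $k=0$. Then \eqref{eq:AA} with $m=1$ converges whenever $AP$ is symmetric positive definite and $\|H\|\le6.3$.
\end{example}

Indeed, one period has the residual polynomial $p(z)=z^2(z+4)(z+6)/35$. On $[0,1)$ we have $0\le p<1$. The nonzero critical points of $p$ are $(-15\pm\sqrt{33})/4$, and at these points and at $-6.3$ we have $|p|<0.96$. A period of four steps thus already doubles the range that constant coefficients can cover. By Theorem \ref{thm:converge}, longer periods approach the limit $8$.

\section{Conclusion}\label{sec:con}

We have determined how far the condition $\|H\|<1$ can be relaxed for windowed AA on the preconditioned Richardson iteration when the coefficients are unrestricted. In the worst case, the depth must grow like $2.598\,\|H\|$ for positive real systems, like $\|H\|$ for symmetric systems and for skew-symmetric systems with a positive shift, and like $0.663\sqrt{\|H\|}$ for symmetric positive definite systems. These requirements apply to AA, AAg, AAr and every other modification of the least-squares problem, and precomputed coefficients show that they are sharp.

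We do not know whether a least-squares problem built only from the current window can attain the thresholds. The corresponding limits for nonlinear fixed-point iterations also remain to be found.

\end{document}
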